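\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ex}[Lem]{Example}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\mm}{\mathbf m}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{A short derivation of the likelihood in linear regression driven by a Gaussian sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baran and Sikolya found the likelihood and the maximum likelihood estimator for a linear regression whose noise is a Wiener sheet or a stationary or zero start Ornstein--Uhlenbeck sheet, observed on a domain bounded by four monotone curves. We give one self-contained proof of all three results. When the covariance function is substituted for the data, the estimating functional becomes the integral of an exact differential along a single path. No discretization of the domain and no time change is needed.
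\end{abstract}

\section{Introduction}

The Wiener sheet and the two Ornstein--Uhlenbeck sheets are basic models of spatial noise. All three are continuous Gaussian fields of the form
\begin{equation}\label{U}
U(s,t)=\sigma\int_\tau^s\!\int_\tau^t \ee^{\alpha(u-s)+\beta(v-t)}\,W(\mathrm du,\mathrm dv),\qquad s,t>0,
\end{equation}
where $W$ is white noise on the plane, $\sigma>0$, and either $\tau=0$ and $\alpha,\beta\in\mathbb R$, or $\tau=-\infty$ and $\alpha,\beta>0$. The first choice gives the zero start Ornstein--Uhlenbeck sheet, which for $\alpha=\beta=0$, $\sigma=1$ is the standard Wiener sheet. The second gives the stationary Ornstein--Uhlenbeck sheet. We observe
\begin{equation}\label{model}
Z(s,t)=m_1g_1(s,t)+\dots+m_rg_r(s,t)+U(s,t)
\end{equation}
on a compact set $G$. The functions $g_k$ are known, and we seek the maximum likelihood estimator (MLE) of $\mm=(m_1,\dots,m_r)^\top$.

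\citet{arato} estimated a constant shift of the Wiener sheet by means of stochastic partial differential equations. \citet{bpz03,bpz04,bpz11} developed a method of discrete approximation, and in the last of these papers treated the Wiener sheet with one regressor on the domains considered here. \citet{bs} gave the result for several regressors and all three sheets. For the Wiener sheet they refer to the argument of \citet{bpz11}. They reduce each Ornstein--Uhlenbeck sheet to that case by its own time change, followed by a transformation of the stochastic integrals and a long regrouping of boundary terms. We know of no other proof for these domains.

Our approach rests on a classical principle. If a linear statistic $\xi$ of the observed noise satisfies $\E\,\xi U(z)=g(z)$ for all $z\in G$, then the shift by $g$ has density $\exp(\xi-\E\xi^2/2)$. This goes back to \citet{cm}, \citet{gren} and \citet{parzen}. \citet{dpz16,dpz19} verify equations of this kind to obtain explicit estimators and predictors on intervals and product sets. Stochastic line integrals for the Wiener sheet were developed by \citet{cw}, and the information carried by the sheet near a curve was studied by \citet{dr}.

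The contribution of the present paper is a short verification of this equation on curved domains, for all fields \eqref{U} at once (Lemma \ref{key}). The formulas being verified are those of Baran and Sikolya, written in a common notation. We use only calculus and elementary properties of Gaussian variables and Wiener integrals, and assume none of the results cited above. Section \ref{models} contains the statements and Section \ref{examples} two examples. The proofs are in the Appendix.

\section{Models and estimators}\label{models}

Let $0<a<c$ and $b_1,b_2\in(a,c)$. Let $\gamma_-,\gamma_+:[a,c]\to(0,\infty)$ be continuous functions that agree at $a$ and $c$ and satisfy $\gamma_-<\gamma_+$ on $(a,c)$. Suppose that $\gamma_-$ strictly decreases on $[a,b_1]$ and strictly increases on $[b_1,c]$, while $\gamma_+$ strictly increases on $[a,b_2]$ and strictly decreases on $[b_2,c]$. The set of observations is
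\[
G:=\{(s,t):a\le s\le c,\ \gamma_-(s)\le t\le\gamma_+(s)\}.
\]
Its leftmost, bottom, rightmost and top points $L,B,R,T$ cut the boundary into four monotone arcs:
\[
\Gamma_{1,2}\ (L\text{ to }B),\qquad \Gamma_1\ (B\text{ to }R),\qquad
\Gamma_2\ (L\text{ to }T),\qquad \Gamma_0\ (T\text{ to }R).
\]
Every domain of \citet{bs} is of this form, since their separation condition on opposite arcs implies $\gamma_-<\gamma_+$ on $(a,c)$. If an arc $\Gamma$ is the graph of $\gamma$, we write $\int_\Gamma F\dd s$ for $\int F(s,\gamma(s))\dd s$ and $\int_\Gamma F\dd t$ for $\int F(\gamma^{-1}(t),t)\dd t$, always with increasing limits.

Call $g\in C(G)$ \emph{regular} if it is twice continuously differentiable inside $G$ and $\partial_1g$, $\partial_2g$, $\partial_1\partial_2g$ extend continuously to $G$. Put $D_1:=\partial_1+\alpha$, $D_2:=\partial_2+\beta$ and
\[
p(s):=\Big(\int_\tau^s\ee^{2\alpha(u-s)}\dd u\Big)^{-1},\qquad
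q(t):=\Big(\int_\tau^t\ee^{2\beta(v-t)}\dd v\Big)^{-1}.
\]
With $\lambda:=p-\alpha$ and $\mu:=q-\beta$, the three models are as follows.
\[
\begin{array}{l|cc}
&\lambda(s)&\mu(t)\\\hline
\text{Wiener}&1/s&1/t\\
\text{stationary}&\alpha&\beta\\
\text{zero start, }\alpha\beta\ne0&\alpha\coth\alpha s&\beta\coth\beta t
\end{array}
\]
Define the symmetric bilinear form
\begin{equation}\label{Q}
\begin{split}
Q(g,f):={}&(pq\,gf)(B)+\int_{\Gamma_{1,2}}q\,(D_1g-pg)(D_1f-pf)\dd s+\int_{\Gamma_1}q\,D_1g\,D_1f\dd s\\
&+\int_{\Gamma_{1,2}\cup\Gamma_2}p\,D_2g\,D_2f\dd t+\iint_G D_1D_2g\,D_1D_2f\dd s\dd t .
\end{split}
\end{equation}

\begin{Thm}\label{main}
Let $g_1,\dots,g_r$ be regular and put $A:=\big(Q(g_j,g_k)\big)_{j,k=1}^r$. The statistics $\zeta_k:=Q(g_k,Z)$ exist in the sense of Remark \ref{integral}. The laws $\PP_Z$ and $\PP_U$ of $Z$ and $U$ on $C(G)$ are equivalent, and with $\zeta:=(\zeta_1,\dots,\zeta_r)^\top$,
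\begin{equation}\label{RN}
\frac{\mathrm d\PP_Z}{\mathrm d\PP_U}(Z)=\exp\Big\{-\frac1{2\sigma^2}\big(\mm^\top A\mm-2\zeta^\top\mm\big)\Big\}.
\end{equation}
The matrix $A$ is invertible if and only if $g_1,\dots,g_r$ are linearly independent on $G$. In that case the MLE is $\widehat\mm=A^{-1}\zeta$, and it is normal with mean $\mm$ and covariance matrix $\sigma^2A^{-1}$.
\end{Thm}

\begin{Rem}\label{integral}
As in \citet[Remark 2.2]{bs}, integrals of derivatives of $Z$ are mean square limits of integrals of difference quotients. Expand \eqref{Q} and replace each $\partial_1$ and $\partial_2$ acting on $f$ by a difference quotient with step of length $h$. So that only observed values occur, take the step negative on $\Gamma_1$ and $\Gamma_2$ and positive elsewhere, and discard any quotient that involves a point outside $G$. Call the result $Q_h(g,f)$. It is the integral of $f$ against a finite signed measure on $G$, and $Q(g,Z)$ is the $L^2$-limit of $Q_h(g,Z)$ as $h\downarrow0$. The discarded part shrinks to the ends of the arcs or, in the double integral, to $\partial G$.

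The proof of Lemma \ref{limit} gives the same limit for $U$ if the steps tend to zero in any manner and nothing is discarded. The same is true for $Z$ if the $g_k$, which are then evaluated outside $G$, are regular on a neighbourhood of $G$.
\end{Rem}

For the Ornstein--Uhlenbeck sheets Baran and Sikolya express $A$ differently, using all four arcs. That expression also has a common form. By polarization it is enough to give it on the diagonal.

\begin{Thm}\label{second}
Let $g$ be regular, and put $V_1:=\alpha^2g^2+(\partial_1g)^2$, $V_2:=\beta^2g^2+(\partial_2g)^2$ and
$N:=\alpha^2\beta^2g^2+\beta^2(\partial_1g)^2+\alpha^2(\partial_2g)^2+(\partial_1\partial_2g)^2$. Then
\begin{equation}\label{S}
\begin{split}
Q(g,g)={}&(\lambda\mu g^2)(L)+\alpha\beta g^2(R)+\alpha(\mu g^2)(B)+\beta(\lambda g^2)(T)+\iint_GN\dd s\dd t\\
&+\int_{\Gamma_{1,2}}\big[\mu V_1\dd s+\lambda(\mu g-\partial_2g)^2\dd t\big]
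+\int_{\Gamma_1}\big[\mu(D_1g)^2\dd s+\alpha V_2\dd t\big]\\
&+\int_{\Gamma_2}\big[\beta(\lambda g-\partial_1g)^2\dd s+\lambda V_2\dd t\big]
+\int_{\Gamma_0}\big[\beta V_1\dd s+\alpha(D_2g)^2\dd t\big].
\end{split}
\end{equation}
\end{Thm}

\begin{Rem}\label{compare}
Inserting the three rows of the table gives Theorems 2.1, 2.3 and 2.4 of \citet{bs}; we refer throughout to the arXiv version. For the Wiener sheet, \eqref{Q} is their (2.2) and (2.3). For the Ornstein--Uhlenbeck sheets their $A$ and $\zeta$ are ours divided by $\alpha\beta$. After this division, \eqref{Q} is term by term their (2.7) and (2.11), and the polarization of \eqref{S} is their (2.6) and (2.10). Zero start sheets are covered for all real $\alpha$ and $\beta$.

Two details of their statements need adjusting. Linear independence of the regressors is tacit there. Also, with their normalization of $A$, the covariance matrix of the MLE in the Ornstein--Uhlenbeck cases is $\sigma^2(\alpha\beta)^{-1}A^{-1}$. The stated value $A^{-1}$ is correct when $\sigma^2=\alpha\beta$, as in their simulations.
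\end{Rem}

\section{Examples}\label{examples}

The following two cases can be computed by hand and serve as checks on the formulas.

\begin{Ex}
For the Wiener sheet and $g(s,t)=st$, the second term of $Q(g,g)$ vanishes. The other four are the areas of the rectangle with opposite vertices $0$ and $B$, of the region below $\Gamma_1$, of the region to the left of $G$, and of $G$. These sets tile $\Sigma:=\bigcup_{(s,t)\in G}[0,s]\times[0,t]$, so $A=|\Sigma|$. This agrees with the evident identity $\E\,W(\Sigma)U(s,t)=st$ on $G$.
\end{Ex}

\begin{Ex}
For the stationary sheet and $g\equiv1$, formula \eqref{S} gives
\[
\operatorname{Var}\widehat m=\frac{\sigma^2}{\alpha\beta\,(4+2\alpha w_1+2\beta w_2+\alpha\beta|G|)},
\]
where $w_1$ and $w_2$ are the width and height of $G$. As $G$ shrinks to a point this tends to $\sigma^2/(4\alpha\beta)$, the variance of a single observation, which confirms the factor in Remark \ref{compare}.
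\end{Ex}

\appendix
\section{Appendix}

We first record three elementary facts. Since $(1/p)'=1-2\alpha/p$,
\begin{equation}\label{ric}
p'/p=2\alpha-p,\qquad \lambda'=\alpha^2-\lambda^2,
\end{equation}
and likewise for $q$ and $\mu$.

Next, by strict monotonicity of the arcs, each horizontal or vertical section of $G$ is a segment that meets $\partial G$ only at its ends. So the fundamental theorem of calculus applies along sections. The left ends of the horizontal sections form $\Gamma_{1,2}\cup\Gamma_2$.

Finally, if $F$ is regular and $\Gamma$ is a piece of one of the four arcs, running from $z_0$ to $z_1$, then
\begin{equation}\label{chain}
F(z_1)-F(z_0)=\pm\int_\Gamma\partial_1F\dd s\pm\int_\Gamma\partial_2F\dd t,
\end{equation}
where each sign is $+$ or $-$ according as the variable increases or decreases from $z_0$ to $z_1$. Indeed, a monotone arc is rectifiable. If it avoids $L$ and $R$, a small vertical translation moves it inside $G$, where \eqref{chain} is the usual chain rule. Let the translation tend to zero, and then reach $L$ or $R$ by continuity.

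\subsection{Proof of Theorem \ref{main}}

For $z=(x,y)\in G$, formula \eqref{U} gives
\[
K_z(s,t):=\sigma^{-2}\,\E\,U(s,t)U(z)=\frac{\ee^{-\alpha|s-x|}}{p(s\wedge x)}\cdot\frac{\ee^{-\beta|t-y|}}{q(t\wedge y)} .
\]

\begin{Lem}\label{key}
$Q(g,K_z)=g(z)$ for every regular $g$ and every $z\in G$.
\end{Lem}

\begin{proof}
Put $H:=pqK_z$ and $F:=gH$, so that $F(z)=g(z)$. As functions of $s$, $H$ is proportional to $\ee^{\alpha s}$ for $s<x$, and $K_z$ is proportional to $\ee^{-\alpha s}$ for $s>x$. The same holds in $t$. Hence, by \eqref{ric},
\[
D_1K_z=pK_z\ind{s<x},\qquad D_2K_z=qK_z\ind{t<y},\qquad D_1D_2K_z=H\ind{s<x,\,t<y},
\]
and
\begin{align*}
\partial_1F&=H\,D_1g\quad(s<x),&\partial_1F&=H\,(D_1g-pg)\quad(s>x),\\
\partial_2F&=H\,D_2g\quad(t<y),&\partial_1\partial_2F&=H\,D_1D_2g\quad(s<x,\ t<y).
\end{align*}
Substitution in \eqref{Q} removes all the weights:
\begin{equation}\label{five}
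\begin{split}
Q(g,K_z)={}&F(B)-\int_{\Gamma_{1,2}\cap\{s>x\}}\partial_1F\dd s+\int_{\Gamma_1\cap\{s<x\}}\partial_1F\dd s\\
&+\int_{(\Gamma_{1,2}\cup\Gamma_2)\cap\{t<y\}}\partial_2F\dd t+\iint_{G\cap\{s<x,\,t<y\}}\partial_1\partial_2F\dd s\dd t .
\end{split}
\end{equation}
Let $\pi(t)$ be the point of the horizontal section of $G$ at height $t$ whose abscissa is nearest to $x$. Integrating the last term in $s$, we see that the second line of \eqref{five} equals
\[
\int_{\gamma_-(b_1)}^y\partial_2F(\pi(t))\dd t .
\]
The path $\pi$ starts at $B$ and follows the lower boundary to $(x,\gamma_-(x))$, leftwards along $\Gamma_{1,2}$ if $x<b_1$ and rightwards along $\Gamma_1$ if $x>b_1$. It then rises vertically to $z$. The two integrals in the first line of \eqref{five}, with their signs, are therefore the oriented integral of $\partial_1F\dd s$ along $\pi$. Each of the two pieces of $\pi$ lies in a closed quadrant with vertex $z$, on which $H$ is the restriction of a smooth function. So \eqref{chain} and the fundamental theorem of calculus give
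\[
Q(g,K_z)=F(B)+\int_\pi\mathrm dF=F(z)=g(z).\qedhere
\]
\end{proof}

\begin{Lem}\label{limit}
Let $g$ be regular. If $f$ is regular or $f=K_z$, then $Q_h(g,f)\to Q(g,f)$. Moreover, $Q_h(g,U)$ converges in $L^2$.
\end{Lem}

\begin{proof}
Note that in \eqref{Q} a derivative in $s$ or $t$ occurs only under an integral in that same variable.

The quotients of a regular $f$ are averages of its derivatives over segments or squares in $G$. The function $K_z$ is the product of a Lipschitz function of $s$ and one of $t$, each smooth except at one point. In both cases the first claim follows by bounded convergence.

For the second claim put $J_{u,v}(s,t):=\ee^{-\alpha s}\ind{s\ge u}\,\ee^{-\beta t}\ind{t\ge v}$, and choose $M$ with $G\subset(0,M)^2$. By \eqref{U},
\[
Q_h(g,U)=\sigma\int_\tau^M\!\int_\tau^M\ee^{\alpha u+\beta v}\,Q_h(g,J_{u,v})\,W(\mathrm du,\mathrm dv).
\]
The exponential is square integrable on $(\tau,M)^2$. By the Wiener isometry and dominated convergence, it suffices to show that $Q_h(g,J_{u,v})$ is uniformly bounded and converges for almost every $(u,v)$. The quotient of $\ee^{-\alpha s}\ind{s\ge u}$ with step $\delta=\pm h$ is
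\[
\frac{\ee^{-\alpha\delta}-1}{\delta}\,\ee^{-\alpha s}\ind{s\ge u}
+\ee^{-\alpha(s+\delta)}\,\frac{\ind{s\text{ between }u-\delta\text{ and }u}}{|\delta|},
\]
and similarly in $t$. The first summand converges boundedly. The second is a bounded factor times an approximate identity at $u$, and it is always integrated in $s$. This gives the uniform bound.

Now let $(u,v)$ lie neither on $\partial G$ nor on a horizontal or vertical line through $L$, $B$, $R$ or $T$. Extend the integrands by zero. Each approximate identity, and the product of the two, then concentrates at a point near which the rest of the integrand is continuous and, for small $h$, nothing is discarded. In a double integral containing just one approximate identity, this holds for all but at most two values of the other variable, and bounded convergence applies in that variable. Hence every term converges.
\end{proof}

We can now prove the theorem. By Lemma \ref{limit}, the variables $\xi_k:=Q(g_k,U)$ exist, they are centred and jointly Gaussian with $U$, and $\zeta$ exists and equals $A\mm+\xi$. Since $Q_h(g,\cdot)$ is integration against a measure on $G$, it commutes with expectation. The two lemmas therefore give, in turn,
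\begin{equation}\label{cov}
\begin{split}
\E\,\xi_kU(z)&=\lim_{h\downarrow0}Q_h(g_k,\sigma^2K_z)=\sigma^2g_k(z),\qquad z\in G,\\
\E\,\xi_j\xi_k&=\lim_{h\downarrow0}Q_h(g_j,\sigma^2g_k)=\sigma^2A_{j,k}.
\end{split}
\end{equation}
Choose $h_n\downarrow0$ along which all $Q_{h_n}(g_k,U)$ converge almost surely. Then $f\mapsto\lim_nQ_{h_n}(g_k,f)$, set to zero where the limit fails to exist, is a Borel function on $C(G)$ that does not depend on $\mm$. Almost surely it equals $\xi_k$ at $U$ and $\zeta_k$ at $Z$. Thus the right side of \eqref{RN} is a positive Borel function of the observed path.

Put $g:=\sum_km_kg_k$ and $\eta:=\sigma^{-2}\mm^\top\xi$. By \eqref{cov}, $\E\,\eta U(z)=g(z)$ on $G$ and $\E\eta^2=\sigma^{-2}\mm^\top A\mm$. So the right side of \eqref{RN}, evaluated at $U$, is $\exp(\eta-\E\eta^2/2)$. For a finite sum $Y=\sum_i\theta_iU(z_i)$ with $z_i\in G$ and $\theta_i\in\mathbb R$,
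\[
\E\big[\ee^{Y}\ee^{\eta-\E\eta^2/2}\big]=\exp\Big(\tfrac12\E Y^2+\sum_i\theta_ig(z_i)\Big)=\E\exp\Big(\sum_i\theta_iZ(z_i)\Big).
\]
Finite-dimensional distributions determine a law on $C(G)$. This proves \eqref{RN}, and the laws are equivalent because the density is positive.

If $\mm^\top A\mm=0$, then $\eta=0$ and hence $g=0$ on $G$. Conversely, $g=0$ gives $\mm^\top A\mm=Q(g,g)=0$. So the nonnegative definite matrix $A$ is invertible exactly when the $g_k$ are linearly independent. In that case \eqref{RN} has the unique maximizer $A^{-1}\zeta=\mm+A^{-1}\xi$, which by \eqref{cov} is normal with mean $\mm$ and covariance matrix $\sigma^2A^{-1}$. \qed

\subsection{Proof of Theorem \ref{second}}

Put $f:=g^2$ and note that $D_1g-pg=\partial_1g-\lambda g$. Expanding the squares and using \eqref{ric}, we get
\begin{equation}\label{sq}
\begin{aligned}
(D_1g)^2&=V_1+\alpha\partial_1f,&\qquad(\lambda g-\partial_1g)^2&=V_1-\partial_1(\lambda f),\\
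(D_2g)^2&=V_2+\beta\partial_2f,&(\mu g-\partial_2g)^2&=V_2-\partial_2(\mu f),
\end{aligned}
\end{equation}
and
\[
(D_1D_2g)^2=N+\beta\,\partial_2V_1+\alpha\,\partial_1\big[(D_2g)^2\big].
\]
Integrate the last two terms along the vertical and horizontal sections of $G$, respectively. Then $Q(g,g)$ becomes $(pqf)(B)+\iint_GN$ plus the arc integrals in the middle column below. The right column, read off from \eqref{sq}, is their excess over the arc integrals in \eqref{S}.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l}
\text{arc}&\text{contribution to }Q(g,g)&\text{excess}\\\hline
\Gamma_{1,2}&[q(\lambda g-\partial_1g)^2-\beta V_1]\dd s+\lambda(D_2g)^2\dd t&-\partial_1(\lambda qf)\dd s+\partial_2(\lambda qf)\dd t\\
\Gamma_1&[q(D_1g)^2-\beta V_1]\dd s+\alpha(D_2g)^2\dd t&\partial_1(\alpha\beta f)\dd s+\partial_2(\alpha\beta f)\dd t\\
\Gamma_2&\beta V_1\dd s+\lambda(D_2g)^2\dd t&\partial_1(\beta\lambda f)\dd s+\partial_2(\beta\lambda f)\dd t\\
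\Gamma_0&\beta V_1\dd s+\alpha(D_2g)^2\dd t&0
\end{array}
\]
By \eqref{chain}, the term $(pqf)(B)$ and the three excesses add up to
\[
(pqf)(B)+\big[\lambda qf\big]_B^L+\big[\alpha\beta f\big]_B^R+\big[\beta\lambda f\big]_L^T .
\]
Since $pq-\lambda q-\alpha\beta=\alpha\mu$ and $\lambda q-\beta\lambda=\lambda\mu$, this is the sum of the four point terms in \eqref{S}. \qed

\end{document}
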